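# Choosing the Alpha Screen in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alpha-screening procedure of Giglio, Liao and Xiu drops funds whose t-statistics fall below a preset cutoff and applies the Benjamini–Hochberg (B-H) procedure to the rest. We ask what happens when a researcher tries every cutoff and reports the longest list of discoveries. For independent one-sided tests with $N_0$ true nulls, the false discovery rate at nominal level $\tau$ is at most $\tau(1+1/4+\dots+1/N_0^2)<\tau\pi^2/6$, whatever the alphas are. This bound is sharp. When skilled funds are rare, the search attains the power of an oracle that knows all the alphas up to their labels, which no preset cutoff does.

**Contents**

A Theory: A.1 Technical Assumptions; A.2 Main Theoretical Results; A.3 Additional Theoretical Results

B Technical Proofs: B.1–B.5 Proofs of Theorems A.1–A.5; B.6 Technical Lemmas

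## A Theory

Giglio, Liao and Xiu (2021, henceforth GLX) test $\mathbb H_0^i:\alpha_i\le0$ for $N$ funds observed over $T$ periods. They first discard every fund with $t_i\le-\log(\log T)\sqrt{\log N}$, so that hopeless funds do not count toward the number of tests. This cutoff is a tuning parameter whose best value depends on the unknown alphas. A data-snooping question therefore arises inside the procedure itself. *What does it cost to choose the cutoff after seeing the results, and what does it gain?*

We use the following notation.

- $\mathcal H_0$ and $\mathcal H_1$ are the sets of true and false nulls, with sizes $N_0$ and $N_1$.
- The p-values are almost surely distinct, and are ordered as $0<p_{(1)}<\dots<p_{(N)}<p_{(N+1)}:=1$. We write $n(c)=|\{i:p_i\le c\}|$.
- If a procedure makes $R$ rejections, of which $V$ are false, then $\mathrm{FDP}=V/\max(R,1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$. The expected fraction of skilled funds that it misses is $\mathrm{FNR}=1-\mathbb E(R-V)/N_1$.
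- The nominal level is $\tau\in(0,1)$, and $\bar\Phi=1-\Phi$ is the standard normal tail.
- $S_1<S_2<\cdots$ are the arrival times of a unit-rate Poisson process $\Pi$.

Numbered results attributed to GLX refer to their Internet Appendix.

### A.1 Technical Assumptions

The alphas are treated as fixed unless stated otherwise. Each theorem names the assumption it needs.

**Assumption A.1** (Conservative nulls). *The null p-values are independent of each other and of the vector of non-null p-values. Each has an absolutely continuous distribution function $F_i$, and $F_i(u)/u$ is nondecreasing on $(0,1]$.*

This is the uniform conservativeness condition of Zhao et al. (2019) and Ellis et al. (2020). The $F_i$ may differ across funds and need not be known. The condition on $F_i$ holds whenever its density is nondecreasing.

Assumption A.1 holds exactly for fund-by-fund t-tests with tradable factors and independent errors $u_{it}\sim\mathcal N(0,\sigma_i^2)$, conditionally on the factors and on exogenous missing dates. Indeed, the ratio of a noncentral to a central t density with $d$ degrees of freedom is proportional to
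$$\int_0^\infty v^d\exp\big(-v^2/2+\delta vt/\sqrt{d+t^2}\big)\,dv.$$
This is nonincreasing in $t$ when the noncentrality $\delta$ is nonpositive.

**Assumption A.2** (Gaussian benchmark). *We have $p_i=\bar\Phi(t_i)$ and $t_i=\theta_i+Z_i$, where the $Z_i$ are independent standard normal and $\theta_i$ has the sign of $\alpha_i$.*

Here $\theta_i$ is the alpha in standard-error units. This special case of Assumption A.1 is used to study power.

**Assumption A.3** (Estimated factors and dependence). *Let $N\to\infty$ and $\ell=\sqrt{\log N}$. For $i\in\mathcal H_0$, we have $p_i=\bar\Phi(t_i)$ and $t_i=\theta_i+Z_i+\Delta_i$ with $\theta_i\le0$. Moreover:*

*(i) $\max_{i\in\mathcal H_0}|\Delta_i|/(1+|\theta_i|/\ell)=o_P(1/\ell)$.*

*(ii) $\mathbb P(Z_i\ge z)=(1+o(1))\bar\Phi(z)+o(1/N)$, uniformly in $i$ and $z$.*

*(iii) There is $L_N\ge1$ such that, for all real numbers $z_i$,*
$$\operatorname{Var}\Big(\sum_{i\in\mathcal H_0}1\{Z_i\ge z_i\}\Big)\le L_N\sum_{i\in\mathcal H_0}\mathbb P(Z_i\ge z_i).$$

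For balanced panels with $T\log N=o(N)$, condition (i) is supplied by GLX's Proposition B.1(b) and their equation (B.32), which allow latent and nontradable factors. If the idiosyncratic errors are Gaussian and independent of the factors, the $Z_i$ can be taken jointly Gaussian with unit variances. Then (ii) is exact, and (iii) holds with $L_N$ equal to the largest eigenvalue of the error correlation matrix (Lemma B.2). For other errors, (ii) and (iii) are assumptions.

#### A.1.1 When the Cutoff is Chosen in Hindsight

The *screened B-H procedure with cutoff* $c\in(0,1]$ keeps the funds with $p_i\le c$ and applies B-H to their rescaled p-values $p_i/c$. It makes
$$k(c)=\max\{k\le n(c):p_{(k)}\le\tau kc/n(c)\}$$
rejections, where $\max\emptyset=0$. Ordinary B-H (Benjamini and Hochberg, 1995) is the case $c=1$. GLX omit the rescaling, which is immaterial because their $c$ tends to one.

The search over $c$ has a closed form. We state it with an integer $m\ge1$ that adds $m-1$ fictitious survivors to every screen.

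**Algorithm A.1** (Hindsight screening).

S1. Sort the p-values.

S2. For each $k$, compute the effective number of tests
$$\widehat N_k=\min_{k\le j\le N}\frac{j+m-1}{p_{(j+1)}}.$$

S3. Reject the $\widehat k$ smallest p-values, where $\widehat k=\max\{k:p_{(k)}\le\tau k/\widehat N_k\}$.

For $m=1$ we have $\widehat k\ge\max_ck(c)$, with equality almost surely if the p-values have a joint density. Step S2 is a running minimum, so the algorithm is as fast as B-H. The single comparison $p_{(1)}\le\tau p_{(2)}$, obtained from $j=k=m=1$, is the conditional test for a winner (Andrews et al., 2024).

An equivalent description will be useful. Given a function $g$, call $s\in(0,1]$ *admissible* if
$$n(s)\ge1\quad\text{and}\quad s\le\tau\,n(s)\,g(s),\tag{A.1}$$
and reject $\mathbb H_0^i$ if $p_i\le s$ for some admissible $s$. Algorithm A.1 is this rule with
$$g(s)=\sup_{s\le c\le1}\frac{c}{n(c)+m-1}=\frac1{\widehat N_{n(s)}}.\tag{A.2}$$

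### A.2 Main Theoretical Results

#### A.2.1 FDR Control in Finite Samples

Define
$$\kappa(n,m)=m\sum_{k=m}^{m+n-1}\frac1{k^2}.$$
Then $\kappa(n,1)<\pi^2/6$, and $\kappa(n,m)<m/(m-\frac12)$ for every $m$.

**Theorem A.1.** *The following hold for Algorithm A.1, for all $N$, $m$ and $\tau$.*

*(a) Under Assumption A.1, $\mathrm{FDR}\le\tau\,\kappa(N_0,m)$.*

*(b) If all hypotheses are true and the p-values are independent and uniform, then*
$$\mathrm{FDR}\ge\frac{\tau\,\kappa(N,m)}{1+\tau e^{1-1/\tau}}.$$
*If also $N\le1/\tau$, then $\mathrm{FDR}=\tau\,\kappa(N,m)$.*

An unrestricted search thus turns a nominal FDR of 5% into at most 8.23%. With zero alphas at that level, the bounds in (a) and (b) have a relative difference below $10^{-9}$. Running the algorithm with $m=1$ at level $6\tau/\pi^2$ restores control at $\tau$. With $m=10$ it suffices to divide the level by $1.053$, and $\widehat N_k$ never exceeds $N+9$.

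The closest earlier results restrict how the cutoff is chosen. Ellis et al. (2020) fix it in advance. Zhao et al. (2019) also allow it to be lowered gradually and stopped using only the discarded p-values. The cutoff that gives the longest list is not such a stopping time, and part (b) shows that validity at the nominal level fails for it.

The idea of paying a constant factor for a search appears in Gao and Roquain (2026), who minimize Storey's estimator over its tuning parameter. That estimator targets $N_0$ and is nondecreasing in each p-value, so uniform nulls are least favorable by monotonicity. By contrast, $\widehat N_k$ can be smaller than $N_0$ by a power of $N$, and it is not monotone: making one fund worse can create rejections among the others. The main technical step, Proposition B.1, shows that the bound computed from uniform nulls holds nonetheless. It extends the backward martingale argument of Storey et al. (2004).

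#### A.2.2 Comparison with an Oracle

Suppose $1\le N_1<N_0$, and define
$$\Lambda(x)=\sum_{i\in\mathcal H_0}\bar\Phi(x-\theta_i),\qquad M(x)=\frac1{N_1}\sum_{i\in\mathcal H_1}\Phi(x-\theta_i).$$
These are the expected number of unskilled funds above $x$ and the expected fraction of skilled funds below $x$. Let $x_*$ solve $\Lambda(x_*)=N_1$.

**Theorem A.2.** *Suppose Assumption A.2 holds, and let $\theta$ be any vector with $x_*\ge3$.*

*(a) Algorithm A.1 satisfies*
$$\mathrm{FNR}\le M(x_*)+\frac{3\log x_*+\log(m/\tau)}{x_*}.$$

*(b) Assign the entries of $\theta$ to the funds by an unobserved uniform random permutation. Every procedure, including one that knows $\theta$, satisfies*
$$\mathrm{FNR}+\mathbb P\Big(\mathrm{FDP}>1-\frac1{x_*}\Big)\ge M(x_*)-\frac{4\log x_*}{x_*}.$$
*Consequently $\mathrm{FDR}+\mathrm{FNR}\ge M(x_*)-5(\log x_*)/x_*$.*

Algorithm A.1 treats the funds symmetrically, so the permutation does not affect its performance.

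Consider any sequence with $x_*\to\infty$, meaning that skilled funds are rare enough for selection to take place in the upper tail. The oracle can then do better than Algorithm A.1 by a nonvanishing margin only by reporting, with nonvanishing probability, a list that is almost entirely false. If $m$ is fixed, $\tau\to0$ and $\log(1/\tau)=o(x_*)$, then Algorithm A.1 attains the oracle's smallest value of $\mathrm{FDR}+\mathrm{FNR}$ up to $o(1)$. No other structure is imposed on the negative alphas.

When all null alphas are zero and $N_1=o(N)$, we have $x_*=\sqrt{2\log(N/N_1)}+o(1)$. This is the sharp boundary of Abraham et al. (2024), whose risk criterion we adopt. Theorem A.2 locates the boundary for arbitrary negative alphas, and shows that it is attainable without knowing them. An alternative is to estimate the null distribution, as in *Multiple Testing of One-Sided Hypotheses with Conservative p-values* (2025). We know of no earlier result combining this oracle property with finite-sample FDR control.

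#### A.2.3 FDR/FDP Control with Estimated Factors

**Theorem A.3.** *Suppose Assumption A.3 holds, $\tau$ is fixed, and $h_N/L_N\to\infty$. Then, for every $\epsilon>0$, Algorithm A.1 satisfies*
$$\mathbb P(\mathrm{FDP}>\tau+\epsilon,\ R\ge h_N)\to0.$$
*In particular, if $\mathbb P(R\ge h_N)\to1$, then $\mathrm{FDP}\le\tau+o_P(1)$ and $\mathrm{FDR}\le\tau+o(1)$.*

GLX's Assumption A.4 provides a growing number of strong alphas, all of which B-H detects. Algorithm A.1 with $m=1$ rejects everything that B-H rejects. In that setting, with $L_N$ bounded, the search therefore needs no correction asymptotically.

### A.3 Additional Theoretical Results

#### A.3.1 Inefficiency of Preset Cutoffs

Fix $\gamma\in[0,1)$, and put $A=\sqrt{1-\gamma}$. Let $N_1=\lceil N^\gamma\rceil$ funds have $\theta_i=\mu\sqrt{2\log N}$, and let the others have $\theta_i=-\nu\sqrt{2\log N}$. Here $\mu>0$ and $0<\nu<A$.

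**Theorem A.4.** *Suppose Assumption A.2 holds with this $\theta$, and fix $\tau$ and $m$.*

*(a) If $\mu>A-\nu$, then Algorithm A.1 has $\mathrm{FNR}\to0$.*

*(b) Consider screened B-H that keeps the funds with $t_i\ge\xi_N\sqrt{2\log N}$, where $\xi_N\to\xi\in[-\infty,\infty]$ is nonrandom. It has $\mathrm{FNR}\to1$ whenever*
$$\mu<\mu_\xi:=\Big[\xi_+^2+\big(A^2-(\xi+\nu)_+^2\big)_+\Big]^{1/2}.$$
*Moreover, $\mu_\xi>A-\nu$ unless $\xi=A-\nu$.*

For given $\gamma$, a preset cutoff is thus efficient for at most one value of $\nu$. The GLX cutoff has $\xi=-\infty$, so $\mu_\xi=A$, the same as without screening. A constant cutoff $c\in(0,1)$ has $\mu_\xi=\sqrt{A^2-\nu^2}$.

Since $\theta_i$ grows like $\sqrt T$, these gaps translate into sample lengths. When $\gamma=0$ and $\nu=1/2$, the values of $\mu^2$ needed by the GLX cutoff, a constant cutoff and Algorithm A.1 are $1$, $3/4$ and $1/4$.

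#### A.3.2 Screening from Both Ends

When skilled funds are common, it pays to leave them out of the count as well. For $\rho\in[1/2,1)$, use rule (A.1) with
$$g(s)=\sup\Big\{\frac{b-a}{m+|\{i:a<p_i<b\}|}:\ s\le a\le\rho b,\ b\le1\Big\},\tag{A.3}$$
where $\sup\emptyset=0$. With $(a,b)$ fixed and $m=1$, this is essentially the discarding Storey procedure of Tian and Ramdas (2019). Gao and Roquain (2026) also consider a search over intervals.

**Theorem A.5.** *(a) Under Assumption A.1, if $(1-\rho)\sqrt m>2$, then rule (A.3) satisfies*
$$\mathrm{FDR}\le\tau\kappa',\qquad\kappa'=\frac{1+2/\sqrt m}{1-2/((1-\rho)\sqrt m)}.$$

*(b) Suppose Assumption A.2 holds conditionally on i.i.d. $\theta_i$ whose law is fixed and gives positive probability to both signs. Let $f$ and $G$ be the marginal density and distribution function of the p-values, and let $u_0$ minimize $f$. Assume $\tau<u_0f(u_0)/G(u_0)$, and let $s_0\in(0,u_0)$ solve $s_0f(u_0)=\tau G(s_0)$.*

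*If $\rho\to1$, $(1-\rho)^2m\to\infty$ and $m=o((1-\rho)N)$, then the rule run at level $\tau/\kappa'$ has $R/N\ge G(s_0)-o_P(1)$. Conversely, for any $\epsilon>0$, no procedure that controls the FDR at $\tau$ under Assumption A.1 has $\mathbb P(R/N\ge G(s_0)+\epsilon)\to1$.*

The optimality in (b) is among procedures valid under Assumption A.1. It is weaker than that in Theorem A.2, because it does not cover procedures that rely on the exact Gaussian shape.

## B Technical Proofs

Write $q_1<\dots<q_{N_0}$ for the null p-values, and set $q_{N_0+1}=1$. We use the bounds $z\le\phi(z)/\bar\Phi(z)\le|z|+1$ and $\phi\le0.4$, where $\phi$ is the standard normal density.

### B.1 Proof of Theorem A.1

*Proof.* (a) We may assume $N_0\ge1$. Put $w_j=1/(j+m-1)$ and
$$\Gamma(x_1,\dots,x_{N_0})=\max_{j\le N_0}w_jx_j.$$
This function satisfies conditions (i) and (ii) of Proposition B.1, and (A.2) satisfies (iii).

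For (iv), let $q_1\le s\le c$, and let $j\ge1$ be the number of null p-values in $[0,c]$. Then $c\le q_{j+1}$ and $n(c)\ge j$, so $cw_{n(c)}\le w_jq_{j+1}$. Proposition B.1 and Lemma B.1 now give
$$\mathrm{FDR}\le\tau\,\mathbb E\max_{j\le N_0}w_jS_j=\tau\kappa(N_0,m).$$

(b) We use the objects $E_r$, $s_r$ and $v_r$ from the proof of Proposition B.1. For uniform p-values, (B.5) is an equality. Iterating it from $r=N$ down to $r=1$ gives
$$\kappa(N,m)=\sum_{r=1}^N\mathbb E\big[v_r(s_r)1\{V=r\}\big].\tag{B.1}$$

Let $g_r=\max_{j\ge r}w_jq_{j+1}$. On $E_r$ we have $\tau rg_r\le q_{r+1}$. To see this, note that $\tau rw_r<1$, and that for $r<N$ the inadmissibility of $q_{r+1}$ means $\tau(r+1)g_{r+1}<q_{r+1}$. It follows that $s_r=\tau rg_r$. Therefore
$$v_r(s_r)=\mathbb E_U\max\Big\{\frac1\tau,\ r\max_{j<r}w_jU_{(j)}\Big\}\le\frac1\tau+\mathbb E\Big(W_r-\frac1\tau\Big)_+,$$
where $W_r=r\max_{j\le r}U_{(j)}/j$ and $U_{(r)}=1$. Since $W_r\le r$, the last expectation is zero if $N\le1/\tau$.

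In general, represent $U_{(j)}=S_j/S_r$. Then $W_r$ is independent of $S_r/r$, which has mean one. Jensen's inequality and Lemma B.1 yield
$$\mathbb E(W_r-1/\tau)_+\le\mathbb E\Big(\max_{j\le r}S_j/j-1/\tau\Big)_+\le\int_{1/\tau}^\infty e^{1-y}dy=e^{1-1/\tau}.$$
Substitute these bounds into (B.1), and use $\mathrm{FDR}=\mathbb P(V\ge1)$. $\square$

### B.2 Proof of Theorem A.2

*Proof.* Write $x=x_*$.

(a) Put $c=\bar\Phi(x)$ and $s=\tau c/(2mx^2)$. By Markov's inequality, with probability at least $1-1/x$ there are at most $xN_1$ null p-values in $[0,c]$. On this event $n(c)\le2xN_1$, and hence $g(s)\ge c/(2mxN_1)$.

Let $D$ be the fraction of skilled funds with $p_i>s$. On the same event, there are two cases.

- If $D\le1-1/x$, then $n(s)\ge N_1/x$. Thus $s$ is admissible, and the fraction missed is at most $D$.
- If $D>1-1/x$, the fraction missed is at most $1<D+1/x$.

Hence $\mathrm{FNR}\le\mathbb ED+2/x$.

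With $h=\log(2mx^2/\tau)/x$, we have $\bar\Phi(x+h)\le e^{-hx}c=s$. So $\mathbb ED\le M(x+h)\le M(x)+0.4h$. The result follows from $2+0.4\log(2x^2)\le3\log x$ for $x\ge3$.

(b) Let $\pi_i$ be the conditional probability, given $t=(t_1,\dots,t_N)$, that fund $i$ is skilled. We first apply a standard interchange argument from ranking theory (Eaton, 1967).

Suppose $t_i>t_j$, and consider an assignment that gives $\theta^-\le0$ to fund $i$ and $\theta^+>0$ to fund $j$. Swapping the two multiplies the likelihood by $\exp\{(\theta^+-\theta^-)(t_i-t_j)\}\ge1$. Thus $\pi_i\ge\pi_j$. Because $\sum_i\pi_i=N_1$, the fund with the $r$th largest statistic has $\pi_i\le N_1/r$.

Let $B$ be the set of funds with rank at most $x^2N_1$. Outside $B$ we have $\pi_i\le1/x^2$. Condition on $t$ and on any randomization in the procedure.

- If $R\le xN_1$, the expected number of true discoveries outside $B$ is at most $N_1/x$.
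- If $R>xN_1$, then $\mathrm{FDP}>1-1/x$.

Combining the cases and taking expectations,
$$\mathrm{FNR}+\mathbb P(\mathrm{FDP}>1-1/x)\ge1-\frac{\mathbb E|B\cap\mathcal H_1|}{N_1}-\frac1x.\tag{B.2}$$

Now put $h=2\log(2x^2)/x$, which is at most $x$. Since $(\log\Lambda)'(y)\le-y$,
$$\Lambda(x-h)\ge N_1e^{hx/2}=2x^2N_1.$$
The number of null statistics above $x-h$ has variance at most its mean. By Chebyshev's inequality, it is at least $x^2N_1$ with probability at least $1-2/x^2$. On that event every member of $B$ has $t_i\ge x-h$. Therefore
$$\mathbb E|B\cap\mathcal H_1|/N_1\le1-M(x-h)+2/x^2.$$

The right side of (B.2) is thus at least $M(x)-0.4h-1/x-2/x^2$. For $x\ge3$, this is at least $M(x)-4(\log x)/x$. The final assertion follows from $\mathbb P(\mathrm{FDP}>1-1/x)\le\mathrm{FDR}+1/x$. $\square$

### B.3 Proof of Theorem A.3

*Proof.* Write $h=h_N$, and fix $\epsilon\in(0,1/6)$.

*Step 1. Remove the estimation error.* Choose $\delta_N\to0$ so that, with probability tending to one,
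$$|\Delta_i|\le d_i:=\delta_N(1+|\theta_i|/\ell)/\ell\quad\text{for all }i\in\mathcal H_0.$$
On this event, $V(x)=\sum_{\mathcal H_0}1\{t_i\ge x\}$ lies between the counts $V^\pm(x)=\sum_{\mathcal H_0}1\{Z_i\ge x-\theta_i\mp d_i\}$.

Let $x\ge-\ell$ and $z=x-\theta_i$. If $z\le3\ell$, then $|\theta_i|\le4\ell$ and $d_i\le5\delta_N/\ell$, so $\bar\Phi(z\mp d_i)/\bar\Phi(z)\to1$ uniformly. If $z>3\ell$, then $|\theta_i|\le2z$ and eventually $d_i\le z/3$, so both tails are at most $\bar\Phi(2\ell)\le N^{-2}$. Assumption A.3(ii) therefore gives
$$\mathbb EV^\pm(x)=(1+o(1))\Lambda(x)+o(1)\quad\text{uniformly for }x\ge-\ell.$$

*Step 2. Control the counts uniformly.* Start from $x_0=-\ell$. While $\Lambda(x_j)>\epsilon h$, define $x_{j+1}$ by
$$\Lambda(x_{j+1})+h=(\Lambda(x_j)+h)/(1+\epsilon).$$
For large $N$, Step 1 and Assumption A.3(iii) imply
$$\mathbb P\big(|V^\pm(x_j)-\Lambda(x_j)|>\epsilon(\Lambda(x_j)+h)\big)\le\frac{8L_N}{\epsilon^2(\Lambda(x_j)+h)}.$$
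These bounds form a geometric series with sum $O(L_N/(\epsilon^3h))=o(1)$. Monotonicity extends the estimate between grid points and beyond the last one. Thus, with probability tending to one,
$$|V(x)-\Lambda(x)|\le3\epsilon(\Lambda(x)+h)\quad\text{for all }x\ge-\ell.\tag{B.3}$$

*Step 3. Bound the FDP.* Put $\lambda(c)=\Lambda(\bar\Phi^{-1}(c))$ and $c_0=\Phi(\ell)\to1$. The ratio $\lambda(c)/c$ is nondecreasing, because the null $\theta_i$ are nonpositive.

Suppose (B.3) holds and $R\ge h$. Take an admissible $s$ with $n(s)=R$. Then $s\le\tau\le c_0$ for large $N$. For any $c\in[s,1]$, let $c'=\min(c,c_0)\ge c_0c$. Since $n(c)\ge n(c')\ge h$, (B.3) gives
$$\frac{\lambda(s)}s\le\frac{\lambda(c')}{c'}\le\frac{1+3\epsilon}{(1-3\epsilon)c_0}\cdot\frac{n(c)}c.$$
Admissibility implies $\inf_{c\ge s}n(c)/c\le\tau R/s$. A second use of (B.3) now yields
$$\mathrm{FDP}\le\frac{(1+3\epsilon)^2}{(1-3\epsilon)c_0}\,\tau+3\epsilon.$$
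As $\epsilon$ is arbitrary, the FDP claims follow. The FDR claim follows because $\mathrm{FDP}\le1$. $\square$

### B.4 Proof of Theorem A.4

*Proof.* (a) Here $x_*=(A-\nu+o(1))\sqrt{2\log N}$, so $M(x_*)\to0$. Apply Theorem A.2(a).

(b) If $\xi=\infty$, a skilled fund survives the screen with vanishing probability. Otherwise the cutoff is $c=N^{-\xi_+^2+o(1)}$.

Condition on the set of survivors. The surviving nulls have independent rescaled p-values, with $\mathbb P(p_i/c\le u\mid p_i\le c)\le u$. If $R=k$, at least $k-N_1$ of them are at most $\tau k/n(c)$, while the expected number is at most $\tau k$. For $k\ge N_1\log N$ and large $N$, Chernoff's inequality bounds this probability by $e^{-\delta k}$, where $\delta=\delta(\tau)>0$. Summing over $k$ shows that $R\le N_1\log N$ with probability tending to one. On that event, every rejected p-value is at most
$$c\,\min\{1,\ N_1\log N/n(c)\}.$$

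The number of surviving nulls is binomial with mean $N^{1-(\xi+\nu)_+^2+o(1)}$. If $(\xi+\nu)_+<A$, this mean diverges and the count concentrates. Otherwise, bound the minimum by one. In both cases the display is at most $N^{-\mu_\xi^2+o(1)}$ with probability tending to one. A skilled fund has $p_i=N^{-\mu^2+o_P(1)}$, so its rejection probability vanishes when $\mu<\mu_\xi$. The argument also covers the unscaled GLX rule, which has level $\tau/c\to\tau$.

Finally, $\mu_\xi^2\ge A^2-\nu^2$ for $\xi\le0$. It equals $A^2-2\xi\nu-\nu^2$ on $[0,A-\nu]$, and equals $\xi^2$ thereafter. Its unique minimizer is therefore $\xi=A-\nu$. $\square$

### B.5 Proof of Theorem A.5

*Proof.* (a) Assume $N_0\ge1$, and apply Proposition B.1 with
$$\Gamma(x)=\sup\Big\{\frac{b-a}{m+|\{j:a<x_j<b\}|}:\ 0<a\le\rho b,\ b\le x_{N_0}\Big\}.$$
Conditions (i) and (iii) are immediate. Condition (iv) holds because dropping the non-null p-values can only reduce a count.

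For (ii), consider the increasing map that fixes $(0,x_j)$ and multiplies $[x_j,\infty)$ by $\zeta\ge1$. Applied to $a$, $b$ and all the points, it preserves the count. It does not decrease $b-a$, and it does not increase $a/b$.

It remains to bound $\mathbb E\Gamma(S_1,\dots,S_{N_0})$. Let $\epsilon=m^{-1/2}$ and $X^\pm=\sup_{y\ge0}\{\pm(\Pi(y)-y)-\epsilon y\}$. The processes $\exp\{\pm\epsilon(\Pi(y)-y)-\epsilon^2y\}$ are supermartingales, so $\mathbb P(X^\pm>z)\le e^{-\epsilon z}$. Hence $X=X^++X^-$ has mean at most $2\sqrt m$.

If $a\le\rho b$, the number $J$ of arrivals in $(a,b)$ satisfies
$$J\ge b-a-2\epsilon b-X\ge(b-a)\Big(1-\frac{2\epsilon}{1-\rho}\Big)-X.$$
Since $(J+X)/(m+J)\le1+X/m$, we obtain $\mathbb E\Gamma(S_1,\dots,S_{N_0})\le\kappa'$.

(b) The function $f(\bar\Phi(z))=\mathbb E\exp(\theta_iz-\theta_i^2/2)$ is strictly convex in $z$ and diverges at both ends. Thus $f$ decreases strictly on $(0,u_0]$ and increases afterward. In particular, $s/G(s)$ increases strictly from zero on $(0,u_0]$, so $s_0$ is well defined.

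Fix $s<s_0$, and take $(a,b)=(\rho u_0,u_0)$ in (A.3). The law of large numbers gives $Ng(s)\ge1/f(u_0)-o_P(1)$ and $n(s)/N\to G(s)$ in probability. Since $\kappa'\to1$ and $sf(u_0)<\tau G(s)$, the point $s$ is admissible with probability tending to one. Letting $s\uparrow s_0$ proves the first claim.

For the converse, generate the same p-values, and label fund $i$ as null independently with probability $\eta(p_i)$. Here $\eta=f(u_0)/f$ on $(0,u_0]$ and $\eta=1$ afterward. Both $\eta$ and $\eta f$ are nondecreasing. Given the labels, Assumption A.1 therefore holds. In this model the FDR equals the expected average of $\eta(p_i)$ over the rejected funds.

Choose $s_1\in(s_0,u_0)$ with $G(s_1)<G(s_0)+\epsilon$. If $\mathbb P(R/N\ge G(s_0)+\epsilon)\to1$, then $R\ge n(s_1)$ with probability tending to one. The average of $\eta$ over the rejected funds is then at least its average over $\{i:p_i\le s_1\}$. The latter converges in probability to $s_1f(u_0)/G(s_1)>\tau$, contradicting FDR control. $\square$

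### B.6 Technical Lemmas

The following proposition covers both searches. All rules are understood to be measurable.

**Proposition B.1.** *Suppose Assumption A.1 holds and $N_0\ge1$. Let $\Gamma\ge0$ be a Borel function on $\{0<x_1\le\dots\le x_{N_0}\}$ that is bounded on bounded sets. Suppose that:*

*(i) $\Gamma(\zeta x)=\zeta\Gamma(x)$ for all $\zeta>0$;*

*(ii) $\Gamma(x_1,\dots,x_{j-1},\zeta x_j,\dots,\zeta x_{N_0})\ge\Gamma(x)$ for all $j$ and $\zeta\ge1$;*

*(iii) $g(s)$ is unchanged when p-values in $[0,s]$ are moved within $[0,s]$;*

*(iv) $g(s)\le\Gamma(q_2,\dots,q_{N_0+1})$ whenever $q_1\le s$.*

*Then rule (A.1) satisfies $\mathrm{FDR}\le\tau\,\mathbb E\,\Gamma(S_1,\dots,S_{N_0})$.*

*Proof.* Condition on the non-null p-values, and reveal the null p-values from largest to smallest. Let $\mathcal F_r$ record $q_{r+1},\dots,q_{N_0}$ and the funds to which they belong. Let $E_r=\{V\le r\}$.

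For $r<N_0$, the event $E_r$ says that no $s\ge q_{r+1}$ is admissible, so $E_r\in\mathcal F_r$ by (iii). The event $E_{N_0}$ always holds.

*Step 1. Define a value function.* Set $v_0=0$. For $r\ge1$, write $c=q_{r+1}$, and for $0<s\le c$ define
$$v_r(s)=\frac rs\,\mathbb E_U\,\Gamma\big(sU_{(1)},\dots,sU_{(r-1)},q_{r+1},\dots,q_{N_0+1}\big).$$
The $U_{(j)}$ are the order statistics of $r-1$ fresh independent uniforms. Let $\widetilde v(u)$ be the value that $v_{r-1}(q_r)$ takes when $q_r=u$. Both functions are determined by $\mathcal F_r$. We record three properties.

First, if exactly $r$ null p-values lie in $[0,s]$, then $rg(s)/s\le v_r(s)$. Indeed, by (iii) we may move $r-1$ of them to the points $sU_{(j)}$, and the remaining one below all of these. Now apply (iv) and average over $U$.

Second, $v_r$ is nonincreasing. By (i), it equals
$$r\,\mathbb E_U\Gamma(U_{(1)},\dots,U_{(r-1)},q_{r+1}/s,\dots,q_{N_0+1}/s),$$
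so the claim follows from (ii).

Third, for $r\ge2$, conditioning on $sU_{(r-1)}=u$ gives $s^rv_r(s)=r\int_0^su^{r-1}\widetilde v(u)\,du$. For $r=1$, the product $sv_1(s)$ is constant and $\widetilde v=0$. In both cases $v_r$ is locally absolutely continuous, and
$$v_r(u)-\widetilde v(u)=-\frac ur\,v_r'(u)\ge0\quad\text{for almost every }u.\tag{B.4}$$

*Step 2. Use conservativeness.* Given $\mathcal F_r$, the remaining $r$ null p-values are independent, each conditioned to be at most $c$. Their maximum $q_r$ has distribution function $H(u)=\prod_iF_i(u)/F_i(c)$, where the product is over those funds.

By Assumption A.1, $H(u)/u^r$ is nondecreasing. Thus $H'(u)\ge rH(u)/u$ almost everywhere. Together with (B.4), this gives
$$(v_rH)'-\widetilde vH'=(v_r-\widetilde v)\Big(H'-\frac{rH}u\Big)\ge0.$$
Integrating, and using $H(c)=1$, we obtain for $0<s\le c$
$$v_r(s)H(s)+\int_s^c\widetilde v(u)\,dH(u)\le v_r(c).\tag{B.5}$$
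Equality holds for uniform nulls. Letting $s\downarrow0$ shows that the inequality also holds at $s=0$, with the first term omitted.

*Step 3. Induct on $r$.* We claim that
$$\mathbb E(\mathrm{FDP}\mid\mathcal F_r)\le\tau v_r(q_{r+1})\quad\text{on }E_r.$$
This is clear for $r=0$. For $r\ge1$, let $s_r$ be the supremum of the points that would be admissible if the $r$ unrevealed p-values were set to zero, with $\sup\emptyset=0$. It is determined by $\mathcal F_r$, and $s_r\le c$ on $E_r$.

By (iii), admissibility of any $s\ge q_r$ is the same for the modified and the actual data. The event $q_r=s_r$ has conditional probability zero, which leaves two cases on $E_r$.

- If $q_r<s_r$, there are admissible points $s>q_r$ equal or arbitrarily close to $s_r$. Hence $V=r$, and $\mathrm{FDP}\le r/n(s)\le\tau rg(s)/s\le\tau v_r(s)$. By continuity, $\mathrm{FDP}\le\tau v_r(s_r)$.
- If $q_r>s_r$, no $s\ge q_r$ is admissible, so $E_{r-1}$ occurs. The induction hypothesis gives $\mathbb E(\mathrm{FDP}\mid\mathcal F_{r-1})\le\tau\widetilde v(q_r)$.

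Averaging over $q_r$ and applying (B.5) at $s=s_r$ proves the claim.

Taking $r=N_0$ gives
$$\mathrm{FDR}\le\tau N_0\,\mathbb E\,\Gamma(U_{(1)},\dots,U_{(N_0-1)},1).$$
The argument of $\Gamma$ has the law of $(S_j/S_{N_0})_{j\le N_0}$, and this vector is independent of $S_{N_0}$. Since $\mathbb ES_{N_0}=N_0$, condition (i) completes the proof. $\square$

The next calculation is a consequence of the classical hitting time theorem. For the distribution when $m=1$, see also Cheliotis and Papadatos (2019).

**Lemma B.1.** *For all $n,m\ge1$ and $y>0$,*
$$\mathbb E\max_{j\le n}\frac{S_j}{j+m-1}=\kappa(n,m),\qquad\mathbb P\Big(\max_{j\le n}\frac{S_j}j>y\Big)\le e^{1-y}.$$

*Proof.* The hitting time theorem concerns a random walk $X_k$ that starts at $m\ge1$ and has i.i.d. integer steps no smaller than $-1$. It states that the walk first reaches zero at time $k$ with probability $(m/k)\mathbb P(X_k=0)$ (van der Hofstad and Keane, 2008).

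Apply it to $X_k=m+\Pi(ky)-k$. For $k\ge m$, we have $X_k\le0$ if and only if $S_{k-m+1}>ky$. Therefore
$$\mathbb P\Big(\max_{j\le n}\frac{S_j}{j+m-1}>y\Big)=\sum_{k=m}^{m+n-1}\frac mk\,e^{-ky}\frac{(ky)^{k-m}}{(k-m)!}.$$
The $k$th term integrates to $m/k^2$ over $y>0$, which proves the first claim.

For $m=1$, the $k$th term is its value at $y=1$ multiplied by $e^{1-y}(ye^{1-y})^{k-1}\le e^{1-y}$. The sum at $y=1$ is at most one, which proves the second claim. $\square$

The last lemma is a standard Gaussian variance bound, included for completeness.

**Lemma B.2.** *If $(Z_i)$ is centered Gaussian with unit variances and correlation matrix $C$, then Assumption A.3(iii) holds with $L_N=\|C\|_2$.*

*Proof.* Expand $1\{Z_i\ge z_i\}$ in orthonormal Hermite polynomials, with coefficients $a_{ik}$, and write $a_k=(a_{ik})_i$. The variance of the sum is $\sum_{k\ge1}a_k'C^{\circ k}a_k$, where $C^{\circ k}$ is the entrywise power. By the Schur product theorem,
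$$\|C\|_2I-C^{\circ k}=(\|C\|_2I-C)\circ C^{\circ(k-1)}$$
is positive semidefinite. The variance is therefore at most $\|C\|_2\sum_i\sum_{k\ge1}a_{ik}^2\le\|C\|_2\sum_i\mathbb P(Z_i\ge z_i)$. $\square$
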